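\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, algorithm, algpseudocode, booktabs, enumerate, natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\mmse}{\mathrm{mmse}}

\begin{document}

\title{\Large\textbf{A Square-Root Law for Inverse Semi-supervised Learning \\ with Gaussian Noise and Linear Readout}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brain decoding relies on few paired recordings, while unpaired stimuli are plentiful. Inverse semi-supervised learning uses the latter through a fitted encoding model. We determine how accurate that model must be. We assume Gaussian noise, bounded signals, stimulus and neural dimensions both of order $d$, and a possibly nonlinear encoder whose noiseless output determines the stimulus embedding through a bounded linear map. Let $e_n$ be the minimax risk of learning one coordinate of the encoder from $n$ pairs. Let the stimulus law be one of $e^H$ candidates, with $N$ unpaired samples available. In the worst case over the known components of the model, the minimax excess risk per coordinate over the Bayes decoder has order $\min\{1,\sqrt d\,e_n+H/(\sqrt d\,N)\}$. This holds when $\max(n,d^{3/2})\le N\le e^{cd}$ and the rate is at least $d^{-1/2}$. It is exact up to constants for regular encoder classes, such as H\"older balls, and up to a logarithmic factor for every convex class. For regular classes, dropping the linear readout multiplies both terms by $\sqrt d$. With it, decoding can be consistent while the Kullback--Leibler error of the fitted model diverges.
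\end{abstract}

\section{Introduction}

An encoding model predicts brain activity from a stimulus, and a decoding model goes the other way. In visual reconstruction from functional magnetic resonance imaging (fMRI), the recording and the image are summarized by embeddings $X\in\Rbb^d$ and $Y\in\Rbb^m$, with $d$ and $m$ in the thousands. The statistical task, called alignment, is to estimate $f^*(X)=\E(Y|X)$. Even in large studies a participant sees only about $10^4$ images \citep{allen}, whereas images without recordings cost almost nothing. One way to use them is to fit an encoding model on the pairs and invert it with the help of the image collection \citep{naselaris}. Back-translation plays a similar role for text \citep{sennrich}.

\citet{xu} formulated this strategy as \emph{inverse semi-supervised learning} (ISL). They estimate the inverse mapping $g^*(Y)=\E(X|Y)$ from $n$ pairs, attach pseudo-predictors to $N$ unpaired responses, and then fit and debias a forward regression. Their guarantee of improvement requires the total squared error of the inverse mapping to be of order $n/N$ or smaller, up to network norms, and no lower bound is given. The central question is therefore left open. How accurate must the encoding model be, and hence how many pairs remain necessary once unpaired stimuli are abundant?

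The usual answer is to learn the joint law of $(X,Y)$. If each of the $d$ neural coordinates is predicted with mean squared error $e_n$, the fitted law has Kullback--Leibler (KL) error of order $de_n$, so this route asks for $e_n\ll 1/d$. One might hope instead that $e_n\ll1$ is enough, because a small encoding error resembles a little extra noise.

In this article, we show that the threshold is $e_n\ll 1/\sqrt d$. We assume Gaussian noise, bounded signals, $d\asymp m$, and that $Y$ is a bounded linear function of the \emph{noiseless} response $g^*(Y)$. Neither $g^*$ nor $f^*$ need be linear. If the stimulus law belongs to a family of $e^H$ candidates, the worst-case minimax excess risk per coordinate has order
\begin{equation}\label{eqn:law}
\min\Big\{1,\ \sqrt d\,e_n+\frac{H}{\sqrt d\,N}\Big\}.
\end{equation}
The bounds match when $\max(n,d^{3/2})\le N\le e^{cd}$, the rate is at least $d^{-1/2}$, and the encoder class is regular in the sense of Assumption \ref{as:regular}. For an arbitrary convex class they match up to a logarithm.

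This result has three consequences. First, it separates the roles of the two samples. The pairs have to pay only for the encoder, and the complexity of the stimuli can be paid for entirely with unpaired data. Second, decoding is easier than learning the joint law by a factor of $\sqrt d$ in accuracy. For H\"older encoders, the required number of pairs is the square root of what the usual route demands. Finally, the readout condition is the source of this gain: for regular classes, the usual route is optimal without it.

The upper bound rests on an inequality for the regret of a mismatched Bayes denoiser. Regret is bounded by the Hellinger distance in \citet{jiang}, \citet{saha} and, sharply in one dimension, \citet{chenwu}. Such bounds are informative when the fitted and true laws are close, whereas ours may be nearly singular. \citet{verdu} showed that the regret, integrated over signal-to-noise ratios, equals twice a KL divergence; see also \citet{guo}. We start from the differential form of that identity and obtain a bound at a single noise level. The lower bound combines three ideas from information theory. Channel estimation error acts as added noise \citep{hassibi}, the estimation error of a random code jumps at capacity \citep{merhav}, and the coding transition has square-root width \citep{ppv}. Related problems include generative learning with unpaired responses \citep{chong} and learning linear estimators for blind inverse problems \citep{buskulic}. We are not aware of an earlier rate of the form \eqref{eqn:law}.

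We remark that our model is more specific than that of \citet{xu}, who do not assume Gaussian noise in $X$. Also, our results concern sample size only. We do not bound the cost of computing the estimator, and we report no experiments.

Section \ref{sec:setup} sets up the problem. Section \ref{sec:method} gives the estimator and its generalization bound. Section \ref{sec:minimax} establishes the minimax rates, and Section \ref{sec:disc} discusses them. All proofs are in the Supplementary Appendix.

\section{Encoding and Decoding Setup}
\label{sec:setup}

Let $Y$ have law $\pi$ on a set $\mathcal Y\subset[-1,1]^m$, and let
\begin{equation}\label{eqn:model}
X=g^*(Y)+\xi,\qquad \xi\sim \mathrm N(0,\Sigma)\ \text{ independent of } Y .
\end{equation}
We take the noise to be whitened, $\Sigma=I_d$, except in Section \ref{sec:theory}, where imperfect whitening is allowed. We observe $n\ge1$ independent copies of $(X,Y)$, and $N$ further independent responses $Y_{n+1},\ldots,Y_{n+N}\sim\pi$. The risk of an estimator $\widehat f$ at a new pair is its excess over the Bayes decoder,
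\begin{equation}\label{eqn:excess}
\E\|\widehat f(X)-f^*(X)\|^2=\E\|\widehat f(X)-Y\|^2-\E\|f^*(X)-Y\|^2 .
\end{equation}
Vector norms are Euclidean. The symbols $\lesssim$, $\asymp$, $c$, $C$ involve absolute constants unless stated otherwise. Function classes are assumed pointwise separable, so that our constructions are measurable.

As a baseline, take any law $\widehat\pi$ on $\mathcal Y$ and any map $\widehat g$, and let $\widehat f_{\rm base}$ be the posterior mean of $Y$ in the model $(\widehat\pi,\widehat g)$. The KL divergence from the true joint law to the fitted one is
\[
\K=\KL(\pi\|\widehat\pi)+\tfrac12\,\E\|\widehat g(Y)-g^*(Y)\|^2 .
\]

\begin{Proposition}\label{prop:base}
For fixed $(\widehat\pi,\widehat g)$, we have $m^{-1}\E\|\widehat f_{\rm base}(X)-f^*(X)\|^2\le2\K$.
\end{Proposition}

Proposition \ref{prop:base} is useful only if $\K\ll1$. An encoder with $p$ parameters per coordinate has $\K$ of order $dp/n$. With $d=2048$, $p=m=1024$ and $n=8859$, the sizes in \citet{xu}, this ratio exceeds $200$. Our main interest is therefore in $\K\ge1$.

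\section{Inverse Semi-supervised Learning by Denoising}
\label{sec:method}

\subsection{Methodology}

The estimator is built in three steps. In the first step, we fit an inverse mapping $\widehat g$ to the pairs by any regression method, and project its values onto a ball of radius $R$. In the second step, we fit any generative model $\widehat\pi$ to the unpaired responses. Together they define the denoiser
\begin{equation}\label{eqn:denoiser}
\widehat h(x)=\frac{\int\widehat g(y)\exp\{-\|x-\widehat g(y)\|^2/2\}\,\widehat\pi(dy)}{\int\exp\{-\|x-\widehat g(y)\|^2/2\}\,\widehat\pi(dy)} .
\end{equation}
In the third step, we regress the unpaired responses linearly on their pseudo-predictors, by one pass of gradient descent. Starting from $W_1=0\in\Rbb^{m\times d}$, set
\begin{equation}\label{eqn:sgd}
W_{i+1}=\mathrm{Proj}\Big[W_i+\frac{\{Y_{n+i}-W_i\widehat g(Y_{n+i})\}\,\widehat g(Y_{n+i})^T}{2R^2}\Big],
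\qquad \widehat W=\frac1N\sum_{i=1}^NW_i ,
\end{equation}
where $\mathrm{Proj}$ is the Frobenius projection onto $\{W:\|W\|_{\rm op}\le\kappa\}$. Algorithm \ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Inverse semi-supervised learning by denoising.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $n$ pairs, $N\ge1$ unpaired responses, and bounds $R$, $\kappa$.
\State \textbf{Step 1}: Fit $\widehat g$ to the pairs.
\State \textbf{Step 2}: Fit $\widehat\pi$ to the unpaired responses, and form $\widehat h$ by \eqref{eqn:denoiser}.
\State \textbf{Step 3}: Fit $\widehat W$ by \eqref{eqn:sgd}.
\State \textbf{Output}: $\widehat f(x)=\widehat W\,\widehat h(x)$.
\end{algorithmic}
\end{algorithm}

We make two remarks. First, Steps 1 and 3 are versions of the inverse and augmented regressions of \citet{xu}. Pseudo-predictors contain no noise, so a map trained on them is suited to noiseless inputs. We therefore denoise $X$ before applying it. Second, Bayesian inversion of an encoding model is not new, and our contribution is its analysis when $\K$ is large.

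\subsection{Theoretical analysis}
\label{sec:theory}

We use two conditions.

\begin{Assumption}[Signal and noise]\label{as:signal}
For some $R\ge1$, $\|g^*(y)\|\le R$ on $\mathcal Y$. Moreover, $I_d/2\preceq\Sigma\preceq2I_d$.
\end{Assumption}

If each coordinate has a bounded signal-to-noise ratio, one can take $R\asymp\sqrt d$.

\begin{Assumption}[Linear readout]\label{as:readout}
There is a matrix $W$ with $\|W\|_{\rm op}\le\kappa$ and $\E\|Y-Wg^*(Y)\|^2\le\rho$.
\end{Assumption}

This says that linear alignment would work if the noise could be averaged away. The matrix $W$ is unknown. With noise present, $f^*$ depends on the whole stimulus law and can be highly nonlinear.

The main tool is the following inequality. Write $\psi(x)=x\sqrt{\log(e+1/x)}$ and $\psi(0)=0$, so that $\psi(x)\asymp x$ for $x\ge1$.

\begin{Proposition}[Mismatched denoising]\label{prop:key}
Let $\mu,\mu'$ map a measurable space into the ball of radius $R\ge1$ about the origin in $\Rbb^d$. Under $P$, let $S\sim\pi$ and $X|S\sim \mathrm N(\mu(S),\Sigma)$, where $I_d/2\preceq\Sigma\preceq2I_d$. Under $Q$, let $S\sim\pi'$ and $X|S\sim \mathrm N(\mu'(S),I_d)$. If the joint laws of $(S,X)$ have $\K=\KL(P\|Q)<\infty$, then
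\[
\E_P\big\|\E_P\{\mu(S)|X\}-\E_Q\{\mu'(S)|X\}\big\|^2\lesssim R\,\psi(\K).
\]
\end{Proposition}

The argument behind Proposition \ref{prop:base} gives $R^2\K$ here, and the trivial bound is $4R^2$. Saving one power of $R$ extends the useful range from $\K\ll1$ to $\K\ll R$.

\begin{Theorem}[Generalization bound]\label{thm:upper}
Suppose Assumptions \ref{as:signal} and \ref{as:readout} hold. Let $\Delta_{\rm inv}=\E\|\widehat g(Y)-g^*(Y)\|^2$ and $\Delta_{\rm gen}=\E\,\KL(\pi\|\widehat\pi)$. Then Algorithm \ref{alg} satisfies
\[
\E\|\widehat f(X)-f^*(X)\|^2\lesssim
\underbrace{\rho}_{\text{approximation}}
+\underbrace{\kappa^2R\,\psi\big(\Delta_{\rm inv}+\Delta_{\rm gen}+\|\Sigma-I_d\|_F^2\big)}_{\text{denoising}}
+\underbrace{\frac{\kappa^2R^2m}{N}}_{\text{readout fitting}} .
\]
\end{Theorem}

No complexity measure of $f^*$ appears, and $\pi$ needs no smoothness or log-concavity. Suppose that $R^2\asymp m\asymp d$, $\kappa\asymp1$, $\rho\ll d$ and $N\gg d$. Then the risk per coordinate vanishes as soon as the errors of the inverse mapping, the generative model and the whitening are all $o(\sqrt d)$. In particular, the accuracy required of $\widehat g$ does not tighten as $N$ grows.

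\section{Minimax Theory for Alignment}
\label{sec:minimax}

\subsection{Formulation}

Fix any nonempty class $\U$ of functions from a set $\mathcal T$ to $[-1,1]$. Consider model \eqref{eqn:model} with $\Sigma=I_d$ and
\begin{equation}\label{eqn:class}
g_j^*(y)=b_j(y)+u_j(T(y)),\quad u_j\in\U,\quad j=1,\ldots,d,\qquad \pi\in\Pi .
\end{equation}
Here $T:\mathcal Y\to\mathcal T$ is a frozen feature map. The map $b:\mathcal Y\to[-2,2]^d$ is a known template, which could be zero or could come from other subjects. The family $\Pi$ contains at most $e^H$ laws on $\mathcal Y$, where $e^H$ is a positive integer. We call the known components $(\mathcal Y,T,b,\Pi)$ the \emph{design}, and define
\[
\Risk(n,N)=\sup_{\text{design}}\ \inf_{\widehat f}\ \sup_{\pi,\,u_1,\ldots,u_d}\ \frac1m\,\E\|\widehat f(X)-f^*(X)\|^2 .
\]
The inner supremum is restricted to parameters that satisfy Assumption \ref{as:readout} with $\kappa=3$ and $\rho=0$. Let $\Risk^\sharp(n,N)$ be the same quantity without this restriction. The estimator may use the design, and the least favorable design may depend on $n$ and $N$. Taking $\widehat f=0$ shows that $\Risk\le\Risk^\sharp\le1$.

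Two numbers describe the difficulty of encoding. The first, $e_n$, is the minimax mean squared error for estimating one $u\in\U$ from $n$ observations with standard Gaussian noise, when the covariate law is arbitrary and unknown. For the second, let $D(\gamma)$ be the largest $B$, possibly infinite, for which there are $t_1,\ldots,t_B\in\mathcal T$ and real numbers $\bar u_1,\ldots,\bar u_B$ with
\begin{equation}\label{eqn:cube}
\{(u(t_1),\ldots,u(t_B)):u\in\U\}\supset\prod_{i=1}^B[\bar u_i-\gamma,\bar u_i+\gamma].
\end{equation}
Put $\gamma_n=\sup\{\gamma\in(0,1]:D(\gamma)\ge n\gamma^2\}$, with $\sup\emptyset=0$.

\subsection{Theoretical analysis}

Our upper bounds involve $e_n$ and our lower bounds involve $\gamma_n^2$. They meet under the following condition.

\begin{Assumption}[Regular class]\label{as:regular}
$e_n\le C_0\gamma_n^2$ for a constant $C_0$, and $n\gamma_n^2\ge8$.
\end{Assumption}

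The second part excludes degenerate classes and is used only in Theorem \ref{thm:sharp}. The first part holds in standard examples, and for convex classes it can fail by at most a logarithm.

\begin{Proposition}\label{prop:classes}
\begin{enumerate}[(a)]
\item If $\U$ is convex with more than one element, then $e_n\lesssim\gamma_n^2\log(2/\gamma_n)$.
\item For the linear class $\{t\mapsto\theta^Tt:\|\theta\|_\infty\le1\}$ on the unit $\ell_1$ ball of $\Rbb^p$, we have $e_n\lesssim\min(1,p/n)\le\gamma_n^2$.
\item For the unit H\"older ball of smoothness $\beta$ on $[0,1]^r$, we have $e_n\lesssim n^{-2\beta/(2\beta+r)}\lesssim\gamma_n^2$, with constants depending on $\beta$ and $r$.
\end{enumerate}
\end{Proposition}

We now state the main result.

\begin{Theorem}[Square-root law]\label{thm:main}
There are absolute constants $c_0,d_0>0$ such that the following holds whenever $d\ge d_0$, $m\le d\le4m$ and $\log(n+N)\le c_0d$.
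\begin{enumerate}[(a)]
\item (Upper bound). For every $\U$ and $N\ge1$,
\[
\Risk(n,N)\lesssim\frac{\psi(de_n+H/N)}{\sqrt d}+\frac dN .
\]
\item (Lower bound). For every $\U$ and $N\ge0$,
\[
\Risk(n,N)\gtrsim\min\Big\{1,\ \sqrt d\,\gamma_n^2+\frac{H}{\sqrt d\,(n+N)}\Big\}.
\]
\item (Rate). If Assumption \ref{as:regular} holds, $N\ge\max(n,d^{3/2})$ and $de_n+H/N\ge1$, then, with constants depending on $C_0$,
\[
\Risk(n,N)\asymp\min\Big\{1,\ \sqrt d\,e_n+\frac{H}{\sqrt d\,N}\Big\}.
\]
\end{enumerate}
\end{Theorem}

Part (b) shows both the value and the limit of unpaired data. With $N=0$, a small risk requires $n\gg H/\sqrt d$ pairs, which can be exponential in $d$. By part (a), unpaired responses can take over this whole cost. They do nothing for the term $\sqrt d\,\gamma_n^2$, which remains when $H=0$ and the stimulus law is known exactly.

The factor $\sqrt d$ arises as follows. Uncertainty about the encoder raises the effective noise variance by about $\gamma_n^2$, which removes about $d\gamma_n^2$ nats of information. If the stimuli form a random code near capacity, a loss of order $\sqrt d$ nats changes the Bayes risk per coordinate by a constant. The ratio of the two is $\sqrt d\,\gamma_n^2$. Proposition \ref{prop:key} shows that, for $\K\ge1$, no stimulus law is more sensitive. In turn, the factor $R$ in that proposition cannot be replaced by $o(R)$.

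\begin{Theorem}[Rate without linear readout]\label{thm:sharp}
Let $d,m,n,N$ satisfy the standing conditions of Theorem \ref{thm:main}. If Assumption \ref{as:regular} holds and $N\ge n$, then, with constants depending on $C_0$,
\[
\Risk^\sharp(n,N)\asymp\min\Big\{1,\ de_n+\frac HN\Big\}.
\]
\end{Theorem}

Thus the baseline is optimal when no readout condition is imposed. The reason is that a difference of order one between two neural patterns can then correspond to a difference of order $\sqrt m$ between the stimuli.

\begin{Corollary}[Sample sizes]\label{cor}
Let $d\to\infty$ with $m\le d\le4m$, $N\ge\max(n,d^{3/2})$ and $\log(n+N)\le c_0d$. For the classes in Proposition \ref{prop:classes}(b) and (c), with $p\ge8$ and with $\beta,r$ fixed, the minimax risk tends to zero if and only if $n$ and $N$ satisfy the conditions in Table \ref{tab}.
\end{Corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
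\toprule
 & Linear readout, $\Risk$ & No readout condition, $\Risk^\sharp$\\
\midrule
Pairs, linear class & $n\gg p\sqrt d$ & $n\gg pd$\\
Pairs, H\"older class & $n\gg d^{1/2+r/(4\beta)}$ & $n\gg d^{1+r/(2\beta)}$\\
Unpaired responses & $N\gg H/\sqrt d$ & $N\gg H$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient sample sizes under the conditions of Corollary \ref{cor}.}
\label{tab}
\end{table}

For $p\asymp d$, the threshold is $d^{3/2}$ pairs. Its necessity does not depend on a nonlinear template: for $p\le\lfloor m/3\rfloor/2$, the hard encoders in our proof can be taken linear in $Y$.

\section{Discussions}
\label{sec:disc}

We have determined the worst-case rate at which encoding error turns into decoding error under Gaussian noise. In the range covered by Theorems \ref{thm:main} and \ref{thm:sharp}, the error per coordinate is multiplied by $\sqrt d$ when the embedding is linear in the noiseless response, and by $d$ otherwise. These are worst-case factors. By the identity of \citet{verdu}, the denoising regret of a fixed model averages at most $2\K$ over signal-to-noise multipliers in $[0,1]$. A given experiment may therefore be much more forgiving.

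Several questions remain. Our bounds differ by a logarithm for irregular convex classes. For rates below $d^{-1/2}$, they differ by the square root of a logarithm and by the term $d/N$. Theorem \ref{thm:upper} concerns the exact denoiser \eqref{eqn:denoiser}. It does not transfer automatically to a network trained to imitate that denoiser on simulated data, because real recordings may be atypical under the fitted law. It would be valuable to find efficient procedures with the same guarantee, and to treat non-Gaussian noise.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Appendix}

\section{Proofs for Sections \ref{sec:setup} and \ref{sec:method}}

\subsection{Proof of Proposition \ref{prop:base}}

The means of two laws on $[-1,1]^m$ differ by at most $2\sqrt m$ times their total variation distance. By Pinsker's inequality, the squared difference is at most $2m$ times their KL divergence. By the chain rule, the expected KL divergence between the true and fitted posteriors is at most $\K$. \qed

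\subsection{Proof of Proposition \ref{prop:key}}

We may assume $\K>0$. Let $h_P,h_Q$ be the two posterior means, let $p_X,q_X$ be the two densities of $X$, and let $\ell=\log(p_X/q_X)$. Then $\E_P\ell\le\K$. Suppressing the argument $S$, put
\[
\xi=X-\mu,\qquad v=\mu-\mu',\qquad \omega=\mu^T\Sigma^{-1}\xi,\qquad \omega'=\mu'^T(X-\mu').
\]
Given $S$, the variable $\omega$ under $P$ and the variable $\omega'$ under $Q$ are centered Gaussian with variance at most $2R^2$. Also $\K=\KL(\pi\|\pi')+\E_P\K_S$, where
\begin{equation}\label{eqn:KS}
\K_S=\tfrac12\{\|v\|^2+\mathrm{tr}(\Sigma-I)-\log\det\Sigma\}\asymp\|v\|^2+\|\Sigma-I\|_F^2 .
\end{equation}

\emph{Step 1: integration by parts.} We have $\nabla\log p_X=\Sigma^{-1}(h_P-x)$ and $\nabla\log q_X=h_Q-x$. Hence
\[
\nabla\ell=h_P-h_Q+(I-\Sigma^{-1})\,\E_P(\xi|X).
\]
By Jensen's inequality and \eqref{eqn:KS}, the last term has second moment $O(\K)$. Gaussian integration by parts, conditionally on $S$, gives
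\begin{align*}
\E_P(h_P^T\nabla\ell)&=\E_P(\mu^T\nabla\ell)=\E_P(\ell\,\omega),\\
\E_P(h_Q^T\nabla\ell)&=\E_Q(\mu'^T\nabla e^\ell)=\E_Q\{(e^\ell-1)\,\omega'\}.
\end{align*}
These operations are valid because $\ell$ and $\nabla\ell$ grow polynomially, and $e^{\ell(x)}$ times the $\mathrm N(\mu',I)$ density is at most $p_X(x)e^{2R\|x\|+R^2}$. Subtracting, and using $a^T(a+b)\ge(\|a\|^2-\|b\|^2)/2$, we obtain
\begin{equation}\label{eqn:ibp}
\tfrac12\,\E_P\|h_P-h_Q\|^2\le\E_P(\ell\,\omega)-\E_Q\{(e^\ell-1)\,\omega'\}+C\K .
\end{equation}

\emph{Step 2: truncating $\omega$ and $\omega'$.} Let $\delta=\min(1,\K)$ and $\tau=CR\sqrt{\log(e+1/\K)}$. Let $\bar\omega,\bar\omega'$ be $\omega,\omega'$ clipped to $[-\tau,\tau]$, and let $F=|\omega'-\bar\omega'|/R$. For $C$ large, Gaussian tail bounds give
\[
\E_P\{(\omega-\bar\omega)^2|S\}\le R^2\delta^2,\qquad \E_Qe^F\le1+\delta .
\]
In particular $\E_QF\le\delta$. The function $e^\ell$ is a probability density with respect to $Q$, so the Donsker--Varadhan inequality gives $\E_Q(e^\ell F)\le\E_P\ell+\log\E_Qe^F\le2\K$. Therefore
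\begin{equation}\label{eqn:tail1}
\E_Q\{|e^\ell-1|\,|\omega'-\bar\omega'|\}\le3R\K .
\end{equation}
Next write $L=\log(dP/dQ)=L_0+L_1$, where $L_0=\log(d\pi/d\pi')(S)$ and $L_1$ is the Gaussian log-likelihood ratio given $S$. Then
\[
|\ell|\le(-\ell)_++(\ell-L)_++(L_0)_++|L_1| .
\]
Since $\E_Pe^{-\ell}=1$ and $\E_Pe^{\ell-L}\le\E_Qe^\ell=1$, each of the first two terms has second moment at most $2$. Since $\E_Pe^{-L_0}\le1$, we have $\E_P(L_0)_+\le\K+1$. Finally,
\[
\E_P(L_1^2|S)=\K_S^2+v^T\Sigma v+\tfrac12\|\Sigma-I\|_F^2\lesssim(1+\K_S)^2 .
\]
As $L_0$ depends only on $S$, the Cauchy--Schwarz inequality applied conditionally on $S$ yields
\begin{equation}\label{eqn:tail2}
\E_P\{|\ell|\,|\omega-\bar\omega|\}\lesssim(1+\K)R\delta\le2R\K .
\end{equation}

\emph{Step 3: truncating $\ell$.} Let $\bar\ell$ be $\ell$ clipped to $[-1,1]$. For every real value of $\ell$,
\[
|\ell-\bar\ell|+e^{-\ell}|e^\ell-1-\bar\ell|+(1+e^{-\ell})\bar\ell^{\,2}\lesssim\ell-1+e^{-\ell}.
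\]
Indeed, the right side is positive away from zero, and both sides have order $\ell^2$ near zero, order $\ell$ at $+\infty$, and order $e^{-\ell}$ at $-\infty$. Taking expectations under $P$ gives
\begin{equation}\label{eqn:clip}
\E_P|\ell-\bar\ell|+\E_Q|e^\ell-1-\bar\ell|+\E_P\bar\ell^{\,2}+\E_Q\bar\ell^{\,2}\lesssim\K .
\end{equation}
By \eqref{eqn:tail1}--\eqref{eqn:clip}, the right side of \eqref{eqn:ibp} is at most
\[
C\tau\K+\E_P\{\bar\ell\,(\bar\omega-\bar\omega')\}+\{\E_P(\bar\ell\,\bar\omega')-\E_Q(\bar\ell\,\bar\omega')\}.
\]
Now $\omega-\omega'=\mu^T(\Sigma^{-1}-I)\xi+v^T\xi-\mu'^Tv$ has second moment $O(R^2\K)$ under $P$. Clipping is a contraction, so the middle term is $O(R\K)$ by \eqref{eqn:clip}. By the Cauchy--Schwarz inequality, the last term is at most
\[
\Big\{\int(\sqrt{dP}-\sqrt{dQ})^2\Big\}^{1/2}\big\{2\tau^2(\E_P\bar\ell^{\,2}+\E_Q\bar\ell^{\,2})\big\}^{1/2}\lesssim\tau\K ,
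\]
because the squared Hellinger distance is at most $\K$. Since $\tau\K\asymp R\psi(\K)$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Let $h^*(X)=\E\{g^*(Y)|X\}$. With the training data held fixed,
\begin{equation}\label{eqn:split}
\widehat f(X)-f^*(X)=\widehat W\{\widehat h(X)-h^*(X)\}+\E\{\widehat Wg^*(Y)-Y\,|\,X\}.
\end{equation}
By Proposition \ref{prop:key} with $S=Y$, the first term has second moment at most $C\kappa^2R\psi(\K)$. By \eqref{eqn:KS}, $\E\K\lesssim x_0:=\Delta_{\rm inv}+\Delta_{\rm gen}+\|\Sigma-I\|_F^2$, and we may assume $0<x_0<\infty$. Since $\psi$ increases and $\psi(x)/x$ decreases, $\psi(\K)\le\psi(x_0)(1+\K/x_0)$. Hence $\E\psi(\K)\lesssim\psi(x_0)$.

For the second term, let $W$ be as in Assumption \ref{as:readout}. Put $\eta=1/(2R^2)$, $r_i=Y_{n+i}-W_i\widehat g(Y_{n+i})$ and $r_i^*=Y_{n+i}-W\widehat g(Y_{n+i})$. As in \citet{cesa},
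\begin{align*}
\|W_{i+1}-W\|_F^2-\|W_i-W\|_F^2&\le2\eta\,r_i^T(r_i^*-r_i)+\eta^2R^2\|r_i\|^2\\
&\le\eta\,(\|r_i^*\|^2-\|r_i\|^2/2).
\end{align*}
Sum over $i$, and note that $\|W\|_F^2\le m\kappa^2$ and $\E\|r_i^*\|^2\le2\rho+2\kappa^2\Delta_{\rm inv}$. Since $Y_{n+i}$ is independent of $(W_i,\widehat g)$, convexity gives
\[
\E\|Y-\widehat W\widehat g(Y)\|^2\le\frac1N\sum_{i=1}^N\E\|r_i\|^2\le4\rho+4\kappa^2\Delta_{\rm inv}+\frac{4\kappa^2R^2m}{N}.
\]
Also $\E\|\widehat W\{\widehat g(Y)-g^*(Y)\}\|^2\le\kappa^2\Delta_{\rm inv}$, and $\Delta_{\rm inv}\le R\psi(x_0)$. Jensen's inequality now bounds the second term of \eqref{eqn:split} as required. \qed

\section{Proofs for Section \ref{sec:minimax}}

\subsection{Proof of Proposition \ref{prop:classes}}

Let $\mathcal N(\epsilon)$ be the largest $L_2$ covering number of $\U$ over finitely supported probability measures. We first show, by the mixture argument of \citet{yang}, that
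\begin{equation}\label{eqn:entropy}
e_n\le2\epsilon^2+4\log\mathcal N(\epsilon)/(n+1).
\end{equation}
Given covariates $T_1,\ldots,T_n$ and a test point $T_{n+1}$, choose a smallest $\epsilon$-net of $\U$ for their empirical norm, in a way that ignores their order. Put a uniform prior on the net, and let $q_i(\cdot|t)$ be the predictive law at $t$ after the first $i$ observations. The chain rule gives
\[
\sum_{i=0}^n\E\,\KL\big\{\mathrm N(u(T_{i+1}),1)\,\big\|\,q_i(\cdot|T_{i+1})\big\}\le\log\mathcal N(\epsilon)+(n+1)\epsilon^2/2 .
\]
By exchangeability, $T_{i+1}$ can be replaced by $T_{n+1}$ in each summand. Each $q_i$ is sub-Gaussian with variance proxy $2$. By the Donsker--Varadhan inequality, the squared difference of the two means is then at most four times the divergence. Averaging the $n+1$ predictive means proves \eqref{eqn:entropy}.

(a) \citet[Theorem 1]{mendelson} show that $\log\mathcal N(\epsilon)\le C\,\mathrm{fat}(c\epsilon)\log(2/\epsilon)$ for $0<\epsilon<1$ and any class bounded by one. Here $\mathrm{fat}(\gamma)$ is the largest number of points on which all sign patterns are realized with margin $\gamma$ about fixed levels. The convex hull of the shattering functions contains the cube \eqref{eqn:cube}, as one sees by comparing support functions. So $\mathrm{fat}(\gamma)\le D(\gamma)$ for convex $\U$. Take $c\epsilon=2\gamma_n$, where we may assume $c\le1$. If $\epsilon<1$, then $D(2\gamma_n)<4n\gamma_n^2$, and \eqref{eqn:entropy} gives the claim. Otherwise use $e_n\le1$.

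(b) The basis vectors show that $D(\gamma)\ge p$ for $\gamma\le1$. In linear regression with $p$ covariates of arbitrary law and a response whose conditional second moment is at most $\sigma^2$, expected excess risk $O(\sigma^2p/n)$ is attainable \citep{mourtada}. Here $\sigma^2=2$.

(c) Disjoint bumps give $D(\gamma)\gtrsim\gamma^{-r/\beta}$. The entropy bound $\log\mathcal N(\epsilon)\lesssim\epsilon^{-r/\beta}$ \citep[Theorem 2.7.1]{vdv} and \eqref{eqn:entropy} give the bound on $e_n$. \qed

\subsection{Two lemmas}

Let $I_0(s)$ and $\mmse_0(s)$ be the mutual information and the minimum mean squared error for a uniform sign in Gaussian noise at signal-to-noise ratio $s$. The function $\mmse_0$ is positive and decreasing, and $I_0'=\mmse_0/2$ \citep{gsv}.

A \emph{code} $\Code$ is a list of $M$ vectors in $\{\pm1\}^k$. Let $y$ be a uniformly chosen entry. For $a\in[1/2,1]^k$, let $Z=a\circ y+\mathrm N(0,I_k)$, where $\circ$ is the entrywise product. Define
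\[
\mmse(\Code,a)=k^{-1}\E\|y-\E(y|Z)\|^2,\qquad I(a)=\sum_{j=1}^kI_0(a_j^2).
\]
Let $\Psi(a,M)$ be the mean of $\mmse(\Code,a)$ when the $M$ entries are independent and uniform.

\begin{Lemma}\label{lem:code}
There are constants $c_1>0$ and $C_1>1$ such that, for large $k$ and all $a\in[1/2,1]^k$,
\begin{align*}
\log M\le I(a)-C_1\sqrt k\ &\Longrightarrow\ \Psi(a,M)\le c_1,\\
\log M\ge I(a)+C_1\sqrt k\ &\Longrightarrow\ \Psi(a,M)\ge4c_1 .
\end{align*}
\end{Lemma}

\begin{proof}
Set $c_1=\mmse_0(1)/16$. Let $p_0$ be the density of $Z$ when $y$ is uniform on the whole cube, and let
\[
\iota(y,z)=\log\frac{p(z|y)}{p_0(z)}=\sum_j\{a_jy_jz_j-\log\cosh(a_jz_j)\}.
\]
Write $y^1,\ldots,y^M$ for the code. By symmetry, we may assume that $y^1$ is the chosen entry. The summands of $\iota(y^1,Z)$ are $2$-Lipschitz functions of independent standard normal variables. So $\iota(y^1,Z)$ has mean $I(a)$ and variance at most $4k$. Put $\alpha=4/(C_1-1)^2$.

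For the first implication, output any entry with $\iota(y^l,Z)\ge\log M+\sqrt k$, or any entry at all if there is none. By Chebyshev's inequality, $y^1$ fails this test with probability at most $\alpha$. Since $\E e^{\iota(y^l,Z)}=1$ for $l\ge2$, some other entry passes with probability at most $e^{-\sqrt k}$. Hence $\Psi\le4(\alpha+e^{-\sqrt k})\le c_1$ for large $C_1$ and $k$.

For the second, let $y'$ be a posterior draw given $Z$ and the code, so that $\Psi=\E\|y^1-y'\|^2/(2k)$. It selects $y^l$ with probability $e^{\iota(y^l,Z)}/\Lambda$, where $\Lambda=\sum_le^{\iota(y^l,Z)}$. Given the code, $Z$ has density $p_0\Lambda/M$, so $\Pbb(\Lambda\le M/4)\le1/4$. Call two vectors close if they differ in at most $4c_1k$ coordinates. Then
\[
\Pbb(y^1,y'\text{ close})\le\frac14+\E\min\Big\{1,\frac{4e^{\iota(y^1,Z)}}M\Big\}+4\,\E\big[e^{\iota(y^2,Z)}\mathbf 1\{y^1,y^2\text{ close}\}\big].
\]
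The middle term is at most $\alpha+4e^{-\sqrt k}$. The last expectation is the probability that the signal and a posterior draw are close under the uniform prior on the cube. Under that prior, the coordinates disagree independently, with probabilities $\mmse_0(a_j^2)/2\ge8c_1$. So this probability tends to zero uniformly in $a$. For large $C_1$ and $k$ the total is at most $1/2$, which gives $\Psi\ge4c_1$.
\end{proof}

\begin{Lemma}\label{lem:gauss}
Let $\gamma\le1/2$, and let $\zeta$ be centered, with $|\zeta|\le2\gamma$ and variance $V\le\gamma^2$. If $\xi\sim \mathrm N(0,1)$ is independent of $\zeta$, then $\KL\{\mathrm{law}(\zeta+\xi)\,\|\,\mathrm N(0,1+V)\}\lesssim\gamma^6$.
\end{Lemma}

\begin{proof}
Let $\varphi_1,\varphi_2$ be the two densities, let $\varphi$ be the standard normal density, and let $\zeta'\sim \mathrm N(0,V)$. Expanding $\int\varphi(x-s)\varphi(x-t)/\varphi(x)\,dx=e^{st}$ gives
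\[
\int\frac{(\varphi_1-\varphi_2)^2}{\varphi}=\sum_{l\ge3}\frac{(\E\zeta^l-\E\zeta'^l)^2}{l!}\le2\sum_{l\ge3}\Big\{\frac{(2\gamma)^{2l}}{l!}+V^l\Big\}\lesssim\gamma^6 .
\]
Now use $\varphi_2\ge\varphi/\sqrt2$ and $\KL\le\chi^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} Regress $X_j-b_j(Y)$ on $T(Y)$ for each $j$ with a nearly minimax estimator, clipped to $[-1,1]$. Then we may take $R=3\sqrt d$, and $\Delta_{\rm inv}$ exceeds $de_n$ by an arbitrarily small amount. Let $\widehat\pi$ be the average of the predictive laws after $0,\ldots,N$ unpaired responses under the uniform prior on $\Pi$. The chain rule and convexity give $\Delta_{\rm gen}\le H/(N+1)$ \citep{yang}. Theorem \ref{thm:upper} now proves (a). Part (c) follows from (a) and (b), so it remains to prove (b).

\medskip
\emph{Tags.} Put $k=\lfloor m/3\rfloor$ and $n'=n+N$, and choose $c_0$ so that $n'\le e^{k/40}$. All our hard instances use responses $Y=(y,z_i,0)$, where $y\in\{\pm1\}^k$ and $i$ is uniform on $\{1,\ldots,B\}$ with $B\le2n'$. The \emph{tags} $z_i\in\{\pm1\}^k$ are at pairwise Hamming distance at least $k/4$. They can be chosen greedily, since a Hamming ball of radius $k/4$ has mass at most $e^{-k/8}$. If $B\le k/2$, they can also be kept linearly independent, since the span of $B$ vectors contains at most $2^B$ sign vectors.

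The neural coordinates form three blocks of length $k$ and a remainder. The third block of $g^*(Y)$ always equals $z_i$. Nearest-neighbor decoding of this block misidentifies $i$ with probability at most $Be^{-k/8}$, and never if $B=1$. Hence the risk per coordinate of $f^*$ exceeds that of a Bayes decoder that is told $i$ by at most $8e^{-k/20}/n'$. When $B>1$, each lower bound below is at least $c/(n'\sqrt k)$. So for large $d$ we may treat $f^*$ as knowing $i$. We also reveal $i$ to the learner, and bound the average of \eqref{eqn:excess} over a prior on the parameters.

\medskip
\emph{The encoder term.} Assume $\gamma_n>0$. Let $\gamma=\min(\gamma_n/2,k^{-1/4})$ and $B=\lceil n\gamma^2\rceil$. Then $B\le D(\gamma)$, so there are points $t_i$ and levels $\bar u_i$ as in \eqref{eqn:cube}. Let $n_0=\lfloor2/\gamma^2\rfloor$. Let $V$ be the posterior variance of a uniform element of $\{\pm\gamma\}$ after $2n_0+1$ observations in standard Gaussian noise. Then $0\le V\le\gamma^2$ and $\E V\ge\mmse_0(5)\gamma^2$.

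We first find a code that is sensitive to extra noise of variance $V$. Let $a^{(0)}=(1,\ldots,1)$ and
\[
a_j^{(l+1)}=a_j^{(l)}\big/\big(1+V_j^{(l)}\big)^{1/2},\qquad 0\le l<J=\lceil C_2/(\gamma^2\sqrt k)\rceil ,
\]
where the $V_j^{(l)}$ are independent copies of $V$ and $C_2\ge1$. As $J\gamma^2\le2C_2/\sqrt k$, all entries stay in $[1/2,1]$ for large $k$. Since $I_0'\ge\mmse_0(1)/2$ on $[0,1]$,
\[
I(a^{(0)})-I(a^{(J)})\gtrsim\sum_{j,l}V_j^{(l)} .
\]
The sum has mean at least $\mmse_0(5)kJ\gamma^2\ge\mmse_0(5)C_2\sqrt k$ and variance at most $kJ\gamma^4$. For large $C_2$ and $k$, the left side therefore exceeds $3C_1\sqrt k$ with probability at least $1/2$. Let $M_0=\lfloor\exp\{I(a^{(0)})-C_1\sqrt k\}\rfloor$. Lemma \ref{lem:code} gives
\[
\E\Psi(a^{(J)},M_0)-\Psi(a^{(0)},M_0)\ge2c_1-c_1=c_1 .
\]
One of the $J$ expected increments is thus at least $c_1/J$. Hence there exist a fixed code $\Code$ and a fixed $a\in[1/2,1]^k$ such that, with $a'_j=a_j/(1+V_j)^{1/2}$ for independent copies $V_j$ of $V$,
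\begin{equation}\label{eqn:sensitive}
\E\,\mmse(\Code,a')-\mmse(\Code,a)\gtrsim\gamma^2\sqrt k .
\end{equation}

Let $\Pi$ consist of the single law under which $y$ is uniform on $\Code$ and independent of $i$. Let $T(Y)=t_i$, and let $b(Y)$ be $(a\circ y,0,z_i,0)$ with $\bar u_i$ subtracted from every coordinate. By \eqref{eqn:cube}, for any $\theta_1,\ldots,\theta_B\in\{\pm\gamma\}^k$, the encoder
\[
g^*(Y)=(a\circ y+\theta_i,\ \theta_i,\ z_i,\ 0)
\]
has the form \eqref{eqn:class}. It is linear in $Y$ if the tags are linearly independent. Since $y_j=(g_j^*-g_{k+j}^*)/a_j$, it has an exact readout of norm at most $2\sqrt2<3$. Draw all $\theta_{ij}$ independently and uniformly. A decoder that knows $\theta$ and $i$ has risk $k\,\mmse(\Code,a)$.

The number of training pairs with the test tag $i$ has mean $n/B\le\gamma^{-2}$. So it is at most $n_0$ with probability at least $1/2$. If it is larger, reveal $\theta_i$, and the learner still has risk at least $k\,\mmse(\Code,a)$. Otherwise, these pairs and the second block of the test recording give at most $2n_0+1$ noisy observations of $\theta_i$. Supply further ones to make exactly $2n_0+1$.

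Given these observations, the $\theta_{ij}$ are independent of each other and of $y$, and their variances $V_j$ are independent copies of $V$. The only remaining information about $y$ is the first block of the test recording. After subtracting the posterior mean of $\theta_i$, it equals $a\circ y+\zeta+\xi$, where each $\zeta_j$ satisfies the conditions of Lemma \ref{lem:gauss}. By that lemma and Pinsker's inequality, $\zeta+\xi$ is within $C\sqrt k\gamma^3$ of $\mathrm N(0,\mathrm{diag}(1+V_j))$ in total variation. Estimates of $y$ may be confined to $[-1,1]^k$, where the loss is at most $4k$. So in this case the learner has risk at least
\[
k\{\E\,\mmse(\Code,a')-C\sqrt k\gamma^3\}.
\]
Since $\gamma\le k^{-1/4}$, the correction is negligible relative to \eqref{eqn:sensitive}. We conclude that $\Risk\gtrsim\gamma^2\sqrt k\asymp\min(1,\sqrt d\,\gamma_n^2)$.

\medskip
\emph{The stimulus term.} Assume $H\ge\log2$. Put
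\[
B=2n',\qquad B'=\min\{B,\lfloor H/\log2\rfloor\},\qquad G=\big\lfloor\exp\{\min(H/B',\sqrt k)\}\big\rfloor .
\]
Then $G\ge2$ and $\log G\ge\min(H/B',\sqrt k)/2$. Apply Lemma \ref{lem:code} at the two ends of the sequence $M_0G^l$, $0\le l\le\lceil3C_1\sqrt k/\log G\rceil$. For some $M$ in this sequence,
\[
\Psi(a^{(0)},GM)-\Psi(a^{(0)},M)\gtrsim\log G/\sqrt k .
\]
Hence there are codes $\Code_1,\ldots,\Code_G$ of size $M$ whose concatenation $\Code$ satisfies
\begin{equation}\label{eqn:union}
\mmse(\Code,a^{(0)})-\frac1G\sum_{l=1}^G\mmse(\Code_l,a^{(0)})\gtrsim\frac{\log G}{\sqrt k}.
\end{equation}
Fix the encoder $g^*(Y)=(y,0,z_i,0)$, by letting the template cancel a fixed element of $\U$. For $\sigma\in\{1,\ldots,G\}^{B'}$, let $\pi_\sigma$ draw $y$ from $\Code_{\sigma_i}$ if $i\le B'$, and from $\Code_1$ otherwise. There are at most $G^{B'}\le e^H$ such laws. Draw $\sigma$ uniformly.

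With probability at least $B'/(2B)$, the test tag satisfies $i\le B'$ and occurs in none of the $n'$ training responses. Then $\sigma_i$ is uniform given the training data, so the learner faces the code $\Code$, while $f^*$ faces $\Code_{\sigma_i}$. In all other cases, reveal $\sigma$. By \eqref{eqn:union},
\[
\Risk\gtrsim\frac{B'\log G}{B\sqrt k}\gtrsim\min\Big\{\frac{H}{B\sqrt k},\frac{B'}B\Big\}\gtrsim\min\Big\{1,\frac{H}{n'\sqrt k}\Big\},
\]
where the last step uses $B'\ge H/(2\log2)$ when $B'<B$. The larger of the two lower bounds gives (b). \qed

\subsection{Proofs of Theorem \ref{thm:sharp} and Corollary \ref{cor}}

The upper bound follows from Proposition \ref{prop:base}, with $\widehat g$ and $\widehat\pi$ as in the preceding proof. For the lower bound we use the same tags, and responses $Y=(s\mathbf 1_k,z_i,0)$ with $s\in\{\pm1\}$.

For the stimulus term, assume $H\ge\log2$, take $B,B'$ as above, and let $g^*(Y)=(0,0,z_i,0)$. Let $s=\sigma_i$ for $i\le B'$ and $s=1$ otherwise, with $\sigma$ uniform on $\{\pm1\}^{B'}$. On an unseen tag $i\le B'$ the learner has risk at least $k$, while a decoder that knows $\sigma$ and $i$ has risk zero. Thus $\Risk^\sharp\gtrsim B'/B\gtrsim\min(1,H/n')$.

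For the encoder term, let $\gamma=\gamma_n/2$ and $B=\lceil n\gamma^2\rceil-1$. Since $n\gamma^2\ge2$, we have $B\ge n\gamma^2/2$. Take $B+1$ points $t_0,\ldots,t_B$ as in \eqref{eqn:cube}. Let $s$ be uniform and independent of $i$. Set $T(Y)=t_i$ if $s=1$, and $T(Y)=t_0$ otherwise. With $\lambda^2=\min(\gamma^2,1/k)/30$ and independent uniform $\theta_{ij}\in\{\pm\lambda\}$, a suitable template gives
\[
g^*(Y)=(\mathbf 1\{s=1\}\theta_i,\ 0,\ z_i,\ 0).
\]
A decoder that knows $\theta$ and $i$ observes $s$ at signal-to-noise ratio $k\lambda^2/4\le1/4$. Already its best linear estimate of $s$ has mean squared error at most $1-k\lambda^2/5$.

Let $n_i$ count the training pairs with tag $i$ and $s=1$, so that $\E n_i=n/(2B)\le\gamma^{-2}$. Let $\bar\theta_{ij}$ be the posterior mean of $\theta_{ij}$. For a standard normal $\xi$,
\[
1-\mmse_0(x)=\E\tanh^2(x+\sqrt x\,\xi)\le\min(1,x+x^2)\le2x .
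\]
Taking $x=n_i\lambda^2$ gives $\E\bar\theta_{ij}^2\le2\lambda^4/\gamma^2$. Let $p_\pm$ be the learner's predictive densities of the first block under $s=\pm1$. Both are product densities, and $p_-$ is standard normal. In coordinate $j$, their $\chi^2$ divergence is $\E e^{\theta\theta'}-1\le\bar\theta_{ij}^2+\lambda^4$, where $\theta,\theta'$ are independent posterior draws. The variance of $s$ that the learner explains is therefore
\[
\E\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\E\,\KL(p_+\|p_-)\le\frac{3k\lambda^4}{\gamma^2}\le\frac{k\lambda^2}{10}.
\]
Hence $\Risk^\sharp\gtrsim k\lambda^2\asymp\min(1,d\gamma_n^2)$. Assumption \ref{as:regular} and $N\ge n$ complete the proof of Theorem \ref{thm:sharp}.

For Corollary \ref{cor}, insert Proposition \ref{prop:classes}(b) and (c) into the upper and lower bounds just proved and into Theorem \ref{thm:main}(a) and (b), using $\psi(x)\lesssim1+x$. The condition $n\gamma_n^2\ge8$ causes no loss. Indeed, $\Risk^\sharp\to0$ implies $\Risk\to0$, which forces $n\to\infty$, and then the condition holds eventually for both classes. \qed

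\end{document}
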